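# Causal Discovery with Logistic Models through Discrete and Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

This article quantifies the instrumental variation needed to recover a causal graph of $p$ binary variables under unmeasured confounding. The variables follow logistic structural equations with bounded in-degree and bounded coefficients. The instruments are finitely valued, mutually independent, and independent of the confounders. The confounders have an unknown joint law, subject only to a marginal tightness condition. With valid instruments, ancestral relationships are identifiable. However, for generic coefficients and nondegenerate confounders, every graph between the true graph and its transitive closure fits the data exactly.

We then give matching bounds for recovering edges of size at least $\beta$ when the instruments of each variable move its log-odds over a range of order $L$. Suppose that there are polynomially many instruments and that each variable has $O(\log(1/\beta))$ of them, all valid and none extremely weak. Then order $\log(1/\beta)$ well-separated instrument levels per variable suffice, and that many levels are necessary in the worst case. With enough levels, and for small $\beta$ and $L$, the minimax sample size is
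$$\exp\{\Theta(\log(1/\beta)\log(1/L))\}\,\log p .$$
A polynomial-time peeling algorithm attains this bound at any graph depth. Under local faithfulness, and with possibly more levels and data, it also tolerates invalid instruments without a majority rule.

## 1 Introduction

Genetic variants are widely used as instruments for learning causal networks of traits. Many of the traits are binary, such as disease status, and they share unmeasured causes. The instruments have two limitations: a single nucleotide polymorphism (SNP) takes only three values, and its effect is small. This article asks whether such instruments can distinguish a direct effect from a mediated one, and at what cost.

For equations that are linear in the primary variables, much is known. Li et al. (2023) introduced a peeling algorithm for instruments with unknown targets, and Chen et al. (2024) extended it to hidden confounders. Zou et al. (2025, 2026) relaxed the requirements on the instruments. A log link also admits exact moment conditions (Mullahy, 1997). For binary outcomes, instruments often give only bounds (Chesher, 2010; Magnac and Maurin, 2008; Shaikh and Vytlacil, 2011). For one treatment and one outcome, point identification has been obtained from a covariate that can offset the treatment effect (Lewbel, 2000; Vytlacil and Yildiz, 2007), or from restrictions on the copula of the errors (Han and Vytlacil, 2017; Chernozhukov et al., 2024).

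Wang et al. (2023) posed the problem for a whole graph of generalized linear equations and applied their method to SNPs. They proposed that a nonlinear link yields identifiability without a majority of valid instruments. They estimated direct effects by residual inclusion under jointly normal confounders.

This article studies their logistic model without a parametric law for the confounders. Its contributions are as follows.

1. It shows that finitely valued valid instruments identify the ancestral relationships. For generic coefficients and confounders whose support has an interior point, they cannot exclude a direct edge from any ancestor (Theorem 1). Hence the identifiability statement of Wang et al. (2023) fails for SNPs.

2. It gives a polynomial-time algorithm that recovers all edges of size at least $\beta$ from logarithmically many well-separated instrument levels (Theorem 2). The instruments must be independent and the in-degree bounded. The instrument targets and effects are unknown, and the depth of the graph is unrestricted.

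3. It proves that order $\log(1/\beta)$ levels are necessary in the worst case. It also proves that instruments of small range $L$, even continuous ones, require $(1/L)^{c\log(1/\beta)}\log p$ observations (Theorem 3). For valid instruments that are not too many or too weak, the upper bound matches up to the constant in the exponent (Corollary 1). For a linear link, the corresponding exponent of $1/L$ is two.

4. It shows that, with enough levels and local faithfulness, nonlinearity does replace the majority rule. Only the leaves of the graph need valid instruments (Theorem 2(b)).

Section 2 introduces the model and studies identifiability. Section 3 describes the algorithms, Section 4 states the guarantees and lower bounds, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2 Logistic Structural Equation Models

### 2.1 Graphs, Confounders, and Instruments

Let $\sigma(t)=1/(1+e^{-t})$. The primary variables satisfy
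$$
Y_j=I(e_j\le\eta_j),\qquad \eta_j=\sum_{k=1}^p u_{kj}Y_k+\sum_{l=1}^q w_{lj}X_l+h_j,\qquad j=1,\dots,p. \tag{1}
$$
The $e_j$ are independent standard logistic variables, so $Y_j$ has conditional success probability $\sigma(\eta_j)$. The instruments $X$, the confounders $h$, and the noise $e$ are mutually independent. Intercepts are absorbed into $h$. We observe $n$ independent copies of $(X,Y)$.

The matrix $U=(u_{kj})$ defines a directed acyclic graph with parent sets $\mathrm{pa}(j)$. Write $W=(w_{lj})$. The *targets* of $X_l$ are the $j$ with $w_{lj}\ne0$. An instrument is *valid* if it has one target and *invalid* if it has several. Instruments with no target are allowed. As in Chen et al. (2024), $X_l$ is a *candidate* for $Y_j$ if $j$ is a target and every other target is a descendant of $j$. The *score* of $Y_j$ is $\sum_lw_{lj}X_l$, and its values are called *levels*.

Fix integers $g,d\ge2$ and constants $B\ge4$ and $0<\kappa\le1/g$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these four numbers and may change between occurrences. The quantities $0<\beta\le1/2$, $0<L\le B/4$, $0<\omega\le1$, $m\ge1$, and $K\ge2$ may vary.

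**Assumption 1.** For every $j$:

(A) (Design) The $X_l$ are independent, take values in $\{0,\dots,g-1\}$, and take each value with probability at least $\kappa$.

(B) (Confounders) $\mathbb P(|h_j|\le B)\ge3/4$.

(C) (Edges) $|\mathrm{pa}(j)|\le d$, $\sum_k|u_{kj}|\le B$, and each nonzero $|u_{kj}|$ is at least $\beta$.

(D) (Strength) At most $m$ instruments target $j$, $(g-1)\sum_l|w_{lj}|\le L$, and each nonzero $|w_{lj}|$ is at least $\omega$.

(E) (Resolution) The part of the score contributed by the candidates for $Y_j$ has $K$ values at mutual distance at least $\kappa L/K$.

Condition (B) keeps the outcomes from being almost deterministic. It permits arbitrary dependence among the confounders and arbitrarily heavy tails. Define
$$D_{lj}=\mathbb E(Y_j\mid X_l=1)-\mathbb E(Y_j\mid X_l=0).$$

**Assumption 2 (Local faithfulness).** If $X_l$ is invalid and targets a parent of $Y_j$, then $|D_{lj}|\ge\kappa\beta\omega$.

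This is a quantitative analogue of the faithfulness condition of Wang et al. (2023). It is vacuous when no instrument is invalid.

### 2.2 Identifiability

**Theorem 1 (What discrete instruments identify).** Suppose that Assumption 1(A) holds, no instrument is invalid, and every primary variable has a valid instrument.

(a) Within this class of models, the ancestral relationships are identifiable.

(b) Suppose also that the support of $h$ has nonempty interior. Suppose that, for each $j$, the numbers $t+\sum_ku_{kj}y_k$ are distinct as $t$ ranges over the levels of $Y_j$ and $y$ ranges over $\{0,1\}^{\mathrm{pa}(j)}$. Let $U'$ be sufficiently close to $U$, with $u'_{kj}=0$ unless $k$ is an ancestor of $j$ under $U$. Then $(U',W)$, with a suitable confounder law, induces the same law of $(X,Y)$.

For a given graph, the distinctness condition excludes only finitely many hyperplanes of coefficients. Outside them, every graph between the true graph and its transitive closure is compatible with the data.

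For example, take a three-variable chain with generic positive coefficients and one valid SNP per variable, and add a small positive edge $Y_1\to Y_3$. Both models satisfy Assumption 1 of Wang et al. (2023), because all effects are positive. This contradicts their Proposition 1. It also shows that recovery needs a lower bound on the edge sizes, tied to the resolution of the instruments.

## 3 Method

The method estimates a causal order, then the instrument scores, and then the parents. It takes the bounds in Assumption 1 as inputs. The tuning constants $c_0,C_0,r_0,\rho_0$ and the tuning parameters $\varepsilon,\varepsilon_1,N$ are specified in the proofs. Sample frequencies are denoted by $\widehat{\mathbb P}$.

### 3.1 Identifying the Causal Order via Peeling

The first step applies the peeling idea of Li et al. (2023) to the sample contrasts $\widehat D_{lj}$.

**Algorithm 1 (Causal order).**

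1. Set $A=\{1,\dots,p\}$ and $\tau=c_0\beta\omega$.
2. Let $N_A(l)=\{j\in A:|\widehat D_{lj}|>\tau\}$. Take the smallest $j$ such that $V_j=\{l:N_A(l)=\{j\}\}$ is nonempty. Record $V_j$ and remove $j$ from $A$.
3. Repeat Step 2 until $A$ is empty. Return the reverse order of removal.

**Proposition 1.** Under Assumptions 1 and 2, if $\max_{l,j}|\widehat D_{lj}-D_{lj}|<\tau$, then Algorithm 1 returns a causal order. Moreover, $V_j$ consists of the instruments whose earliest target in that order is $j$. For $0<\alpha\le1/2$, this happens with probability at least $1-\alpha$ if $n\ge C(\beta\omega)^{-2}\log(q/\alpha)$.

Relabel the variables in this order, and put
$$Z_j=X_{V_j},\qquad a_j=(w_{lj})_{l\in V_j},\qquad \xi_j=\eta_j-a_j^\top Z_j,\qquad \lambda_j=(g-1)\|a_j\|_1/L .$$
The set $V_j$ contains all candidates for $Y_j$, so $\kappa/2\le\lambda_j\le1$. The variables $\xi_j,Y_1,\dots,Y_{j-1}$ are functions of $h$ and $(e_i,Z_i)_{i<j}$.

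### 3.2 Estimating Instrument Scores via Linear Programming

Independence gives
$$\mathbb P(Y_j=1\mid Z_j=z)=F_j(a_j^\top z),\qquad F_j(s)=\mathbb E\,\sigma(s+\xi_j).$$
The function $F_j$ is unknown, but its inverse is well approximated by polynomials. Let $\hat f(z)=\widehat{\mathbb P}(Y_j=1\mid Z_j=z)$, and let $T_i$ be the Chebyshev polynomials of the interval $\hat I=[\min\hat f-r_0,\max\hat f+r_0]$. With $s_l=\operatorname{sign}\widehat D_{lj}$, solve the linear program
$$
\min_{b,\,a}\ \max_z\Big|\sum_{0\le i\le C_0\log(1/\varepsilon)}b_iT_i(\hat f(z))-a^\top z\Big| \tag{2}
$$
subject to $|b_i|\le C_0\rho_0^{-i}$, $s_la_l\ge0$, and $(g-1)\sum_ls_la_l=L$. Its solution $\hat a_j$ estimates $a_j/\lambda_j$.

### 3.3 Identifying Parent-Child Relationships via Extrapolation

If the score of $Y_j$ could be set freely, we could shift it to cancel the effects of the parents. The required levels are generally unobserved, so we extrapolate to them. Given points $t_1,\dots,t_N$, define
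$$
\theta_i(t)=\operatorname{sech}^2\Big(\frac{t-t_i}2\Big)\prod_{i'\ne i}\frac{\tanh\{(t-t_{i'})/2\}}{\tanh\{(t_i-t_{i'})/2\}}. \tag{3}
$$
We use $t_i=\hat a_j^\top z^i$ for selected values $z^i$ of $Z_j$.

Fix $k<j$. Let $S$ consist of $k$ and the parents of $j$ selected so far, and let $v$ be a coefficient vector supported on $S$. We estimate
$$M(z,\gamma)=\mathbb E\big[\sigma\{\xi_j-\lambda_j(v^\top Y+\gamma)\}\mid Z_k=z\big]$$
by
$$
\widehat M(z,\gamma)=\sum_{y\in\{0,1\}^S}\sum_{i=1}^N\theta_i(-v_S^\top y-\gamma)\,\widehat{\mathbb P}(Y_S=y,Y_j=1\mid Z_k=z,Z_j=z^i). \tag{4}
$$

Suppose that $v$ cancels the effects of $Y_k,\dots,Y_{j-1}$ on $Y_j$. If no instrument is invalid, then $M$ does not depend on $z$. This suggests the criterion
$$\Delta(v_k)=|\widehat M(z^+,0)-\widehat M(z^-,0)|/L, \tag{5}$$
where $z^+$ and $z^-$ maximize and minimize $a_k^\top z$. They are determined by the estimated signs.

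With invalid instruments, a direct effect of $Z_k$ on $Y_j$ may remain. It is additive on the log-odds scale, whereas an effect through $Y_k$ saturates. Let $\hat\gamma(z)$ minimize $|\widehat M(z,\gamma)-1/2|$ over a grid of mesh $\varepsilon_1$ in $[-C_0,C_0]$. Fix $l\in V_k$, with unit vector $\mathbf 1_l$, and use
$$\Delta(v_k)=\operatorname*{osc}_{z:\,z_l\le g-2}\{\hat\gamma(z+\mathbf 1_l)-\hat\gamma(z)\}, \tag{6}$$
where $\operatorname{osc}$ is the maximum minus the minimum.

**Algorithm 2 (Parents).** For each $j$:

1. Solve (2). Greedily select $N$ estimated levels $t_i$ at mutual distance at least $\kappa L/(4N)$. Set $v=0$.
2. For $k=j-1,\dots,1$, minimize $\Delta(v_k)$ over a grid of mesh $\varepsilon_1$ in $[-2B/\kappa,2B/\kappa]$. Keep the minimizer if $|v_k|\ge\beta/2$, and otherwise set $v_k=0$.
3. Return $\hat u_{kj}=v_k$ for all $k$.

The algorithms report failure if a step cannot be carried out or more than $d$ parents are selected.

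### 3.4 Connections with Earlier Methods

Residual inclusion imputes the confounders, whereas (4) averages over them. Offsetting an endogenous regressor by an exogenous one is the idea of Vytlacil and Yildiz (2007). Removing effects in reverse causal order follows g-estimation (Robins, 1994). Curvature has been used against invalid instruments by Guo et al. (2022), and polynomial approximation has been used to narrow bounds in panel logit models by Chernozhukov et al. (2013). Formula (3) is the classical optimal recovery formula for bounded analytic functions (Osipenko, 1972).

## 4 Theory

**Theorem 2 (Reconstruction of the causal graph).** Let Assumption 1 hold, and consider either of the following cases.

(a) No instrument is invalid, criterion (5) is used, and $\Lambda=\log(m/\beta)$.

(b) Assumption 2 holds, criterion (6) is used, and $\Lambda=\log\{m/(\beta\omega)\}$.

There is a constant $C$ with the following property. If $0<\alpha\le1/2$,
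$$K\ge C\Lambda,\qquad\text{and}\qquad n\ge C^m\,\omega^{-2}\,(B/L)^{C\Lambda}\log(q/\alpha),$$
then with probability at least $1-\alpha$, Algorithms 1 and 2 recover the graph and the signs of its edges, and $\sum_k|\lambda_j\hat u_{kj}-u_{kj}|\le\beta$ for every $j$. The running time is polynomial in $n$ and $q$.

The bounds do not involve the depth of the graph or the number of ancestors. In case (b), every instrument of every non-leaf variable may be invalid.

For the lower bounds, let $\mathcal C_\beta$ be the set of pairs of a matrix $U$ and a confounder law such that Assumption 1(C) holds with $d=2$, each connected component has at most three vertices, and each $h_j$ is standard normal.

**Theorem 3 (Lower bounds).** There are $c,\beta_0>0$, depending only on $B$, such that the following holds for $\beta\le\beta_0$. Fix any $W$ and any law of $X$, discrete or continuous, for which all scores lie in $[-L,L]$. Both may be known to the estimator.

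(a) Let $p\ge3$, and suppose that two scores each have at most $c\log(1/\beta)$ levels. Then two members of $\mathcal C_\beta$ with different graphs induce the same law of $(X,Y)$. In one, $h\sim N(0,I_p)$. In the other, the density of $h$ is within a factor $1\pm\sqrt\beta$ of the $N(0,I_p)$ density.

(b) Let $p\ge6$ and $n\le(B/L)^{c\log(1/\beta)}\log p$. Then every estimator returns a wrong graph with probability at least $1/2$ under some member of $\mathcal C_\beta$.

**Corollary 1 (Minimax sample size).** Fix $A_0\ge1$. Suppose that $p\ge6$, $\beta\le\beta_0$,
$$q\le p^{A_0},\qquad m\le A_0\log(1/\beta),\qquad \omega\ge(\beta L/B)^{A_0}.$$
Consider the models that satisfy Assumption 1 and have no invalid instrument, and suppose that this class is nonempty. Let $n^*$ be the smallest sample size at which some estimator recovers the graph with probability at least $2/3$ throughout the class. If $K\ge C\log(1/\beta)$, then
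$$(B/L)^{c\log(1/\beta)}\log p\ \le\ n^*\ \le\ (B/L)^{C\log(1/\beta)}\log p,$$
where $C$ also depends on $A_0$.

The corollary follows by substitution in Theorems 2(a) and 3(b). Since $(B/L)^{\log(1/\beta)}=(1/\beta)^{\log(B/L)}$, weakening the instruments raises the power of $1/\beta$ in the sample size. In particular, for small fixed $L$, edges of size $n^{-1/2}$ cannot be recovered uniformly.

The number of instruments needed is very small. A score built from $m$ instruments has at most $g^m$ levels, so Theorem 3(a) requires $m\ge\log_g\log(1/\beta)-C$. Valid instruments with effects $Lg^{l-1}/(g^m-1)$, $l=1,\dots,m$, give $g^m$ equally spaced levels. For them, $m=\lceil\log_g\log(1/\beta)+C\rceil$ suffices. For any one variable, random effects of comparable size give nearly as many separated levels.

**Proposition 2 (Random effects).** Let $a_1,\dots,a_m$ be independent and uniform on $[b,2b]$, where $b=L/\{2(g-1)m\}$. Fix $\vartheta,\alpha\in(0,1)$. For all large $m$, with probability at least $1-\alpha$, the score $a^\top z$ has $K\ge g^{(1-\vartheta)m}$ levels at mutual distance at least $c\alpha\vartheta L/K$.

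## 5 Discussion

For confounded binary variables, finding the causal order and finding the parents are different problems. With valid instruments, the order needs one instrument per variable and a sample size quadratic in the inverse signal. The parents need order $\log(1/\beta)$ levels, and their cost grows much faster as the instruments weaken. The information about the parents of $Y_j$ comes partly from variants that act on $Y_j$ itself, which a conventional exposure-outcome analysis would discard.

Several questions remain open. The constants in the exponents are not matched, and the algorithms have not been evaluated numerically. The upper bound requires independent instruments and contains the factor $C^m$. With invalid instruments, it matches the lower bound under the conditions of Corollary 1 if also $\omega\ge\beta^{A_0}$; smaller $\omega$ is not settled. Finally, Theorem 3 covers confounders with normal margins, but not exactly jointly normal confounders, for which fewer levels may suffice.

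## Appendix: Technical Proofs

We use three elementary facts. On the strip $\mathbb S=\{z:|\operatorname{Im}z|<\pi/2\}$, the function $\sigma$ is holomorphic and $|\sigma|\le1$, so its derivative is bounded on $|\operatorname{Im}z|\le1$. On bounded real intervals, $\sigma'$ is bounded away from zero. Under Assumption 1, the terms of $\eta_j$ other than $h_j$ have total absolute value at most $2B$.

### A.1 Proof of Proposition 1

**Lemma 1.** Under Assumption 1:

(a) $D_{lj}=0$ unless $X_l$ targets $j$ or an ancestor of $j$.

(b) If $X_l$ targets $j$ and no ancestor of $j$, then $D_{lj}$ has the sign of $w_{lj}$ and $|D_{lj}|\ge c\omega$.

(c) If $X_l$ is valid for $Y_k$ and the edge $k\to j$ is the only directed path from $k$ to $j$, then $|D_{lj}|\ge c\beta\omega$.

Under Assumption 1(A) alone, (a) holds and the contrasts in (b) and (c) are nonzero.

*Proof.* Part (a) follows from independence. In (b), $\eta=\eta_j-w_{lj}X_l$ is independent of $X_l$, so $D_{lj}=\mathbb E\{\sigma(\eta+w_{lj})-\sigma(\eta)\}$. In (c), put $\eta=\eta_k-w_{lk}X_l$ and $\zeta=\eta_j-u_{kj}Y_k$. This pair is independent of $(X_l,e_k)$, so
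$$D_{lj}=\mathbb E\big[\{\sigma(\eta+w_{lk})-\sigma(\eta)\}\{\sigma(\zeta+u_{kj})-\sigma(\zeta)\}\big].$$
Each integrand has a constant strict sign. It satisfies the stated bound when the relevant confounders lie in $[-B,B]$, an event of probability at least $1/2$. ∎

Choose $c_0$ so that the bounds in Lemma 1 and Assumption 2 are at least $2\tau$. Let $A$ be closed under taking ancestors. We claim that $N_A(l)=\{j\}$ if and only if $j$ is a leaf of $A$ and the only target of $X_l$ in $A$.

If all targets in $A$ are leaves of $A$, then $N_A(l)$ is the set of these targets, by Lemma 1(a) and (b). Otherwise, choose a non-leaf target $k\in A$ with no target among its ancestors. Then $k\in N_A(l)$. Let $j$ be the earliest child of $k$ in $A$, in some causal order. The edge $k\to j$ is the only directed path from $k$ to $j$. Thus $j\in N_A(l)$, by Lemma 1(c) or Assumption 2, and $|N_A(l)|\ge2$. This proves the claim.

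Every leaf of $A$ has a candidate, whose other targets lie outside $A$. Hence the algorithm always removes the leaf with the smallest index, and $V_j$ is as stated. In particular, the output is nonrandom on the event considered. Distinct variables have distinct candidates, so $p\le q$. Hoeffding's inequality and a union bound give the probability statement. ∎

### A.2 Proof of Theorem 1

For (a), run Algorithm 1 with $\widehat D=D$ and $\tau=0$. The preceding argument recovers the valid instruments $V_k$ of each variable. By Lemma 1, the ancestral relation is the transitive closure of the pairs $k\ne j$ with $D_{lj}\ne0$ for some $l\in V_k$.

For (b), we use a spanning argument in the spirit of Evans (2018). Consider real arrays indexed by $y\in\{0,1\}^p$ and the vector $t$ of levels. For $S\subseteq\{1,\dots,p\}$, let $\bar S$ consist of $S$ and its ancestors under $U$. Let $\mathcal V$ be the span of all arrays $(-1)^{\sum_{j\in S}y_j}f(t_{\bar S})$. Write $P_{U'}(h)$ for the array $\mathbb P_{U'}(Y=y\mid t,h)$. Given $h$, the law of $Y_S$ depends only on $t_{\bar S}$. Fourier expansion in $y$ therefore shows that $P_{U'}(h)\in\mathcal V$.

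We claim that the arrays $P_U(h)$ span $\mathcal V$ as $h$ ranges over any open box. The array $P_U(h)$ is the product over $j$ of
$$\tfrac12+(-1)^{y_j}\Big\{\tfrac12-\sigma\Big(t_j+\sum_ku_{kj}y_k+h_j\Big)\Big\}.$$
Distinct translates of $\sigma$ are rational functions of $e^{-h_j}$ with distinct poles. Together with the constant function, they are linearly independent on any interval. So, as $h_j$ varies, the $j$th factor spans all arrays $b+(-1)^{y_j}f(t_j,y_{\mathrm{pa}(j)})$ with $b$ constant. By multilinearity, every product of such arrays lies in the span of the $P_U(h)$.

Given $S$, assign each $k\in\bar S\setminus S$ to one of its children in $\bar S$. For $j\in\bar S$, take the factor
$$(-1)^{y_j}f_j(t_j)\prod_{k\text{ assigned to }j}(-1)^{y_k},$$
and for $j\notin\bar S$, take the factor $1$. The product is $(-1)^{\sum_{j\in S}y_j}\prod_{j\in\bar S}f_j(t_j)$. These products span $\mathcal V$, which proves the claim.

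Let $\mu$ be the law of $h$, and define the linear map
$$\mathcal A_{U'}:\mathcal V\to\mathcal V,\qquad \mathcal A_{U'}x=\int\langle x,P_U(h)\rangle\,P_{U'}(h)\,d\mu(h).$$
The support of $\mu$ contains a box, so $\mathcal A_U$ is positive definite. For $U'$ near $U$, the equation $\mathcal A_{U'}x=\int(P_U-P_{U'})\,d\mu$ thus has a solution $x$, which tends to zero as $U'\to U$. Then $d\mu'=\{1+\langle x,P_U(h)\rangle\}\,d\mu$ is a positive measure with $\int P_{U'}\,d\mu'=\int P_U\,d\mu$. Summing over $y$ shows that $\mu'$ has mass one. ∎

### A.3 Proof of Theorem 2

Put $\ell=\log(B/L)>1$. Call the sample *good* if every probability $\mathbb P(Y_S=y\mid X_I=x)$ with $|S|\le d+2$ and $|I|\le2m$ is estimated within $\varepsilon$. There are at most $(2p+1)^{d+2}(gq+1)^{2m}$ such probabilities, and each conditioning event has probability at least $\kappa^{2m}$. By Hoeffding's inequality, the sample is good with probability at least $1-\alpha$ when
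$$n\ge C^m\varepsilon^{-2}\log(q/\alpha). \tag{7}$$
We work with a good sample and take $2\varepsilon<\tau$, so that Proposition 1 applies.

*Separated levels.* For $l\in V_j$, the set $\{a_j^\top z:z_l\le g-2\}$ contains at least $K/2$ points at mutual distance at least $\kappa L/K$. Indeed, either half of the $K$ separated levels have $z_l\le g-2$, or half have $z_l=g-1$ and we may decrease $z_l$ by one. By regular thinning, this set contains $N$ points at mutual distance at least $\kappa L/(4N)$, for any $N\le K/2$. Thinning all $K$ levels gives distance at least $\kappa L/(2N)$.

*Implicit functions.* Suppose that $\Psi$ is holomorphic and bounded by $C$ on the unit bidisc about a zero $(s_0,\gamma_0)$, and that $|\partial_\gamma\Psi(s_0,\gamma_0)|\ge c$. Cauchy's estimates and Rouché's theorem give radii $r,r'\le1$, depending only on these bounds, with the following properties. For $|s-s_0|<r$, there is a unique root $\gamma(s)$ within $r'$ of $\gamma_0$. It is holomorphic in $s$, and $|\partial_\gamma\Psi|\ge c/2$ along it. In our applications, $\Psi$ is real and strictly monotone in $\gamma$ at real arguments. The local roots therefore agree on the real line and patch together by the identity theorem.

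**Lemma 2 (Extrapolation).** Let $J$ be a real interval of length at most $R$. Let $\Omega$ be $\mathbb S$ or the complex $r$-neighborhood of $J$. Let $t,t_1,\dots,t_N\in J$, with the $t_i$ at mutual distance at least $\kappa L/(4N)$. There are weights with $\sum_i|\theta_i|\le e^{C\ell N}$ such that every holomorphic $\phi$ with $|\phi|\le1$ on $\Omega$ satisfies
$$\Big|\phi(t)-\sum_i\theta_i\phi(t_i)\Big|\le e^{-cN}.$$
If all $|t-t_i|\le L$, the bound improves to $e^{-c\ell N}$. The constants also depend on $r$ and $R$. For $\Omega=\mathbb S$, the weights are (3).

*Proof.* The case $t=t_i$ is trivial. Otherwise, map $\Omega$ conformally onto the unit disc, sending $t$ to $0$ and $t_i$ to $x_i$. Let $\Phi$ be the transported function, and put $b(x)=\prod_i(x-x_i)/(1-\bar x_ix)$. The residue theorem gives
$$\frac{b(0)}{2\pi\mathrm i}\oint\frac{\Phi(x)}{x\,b(x)}\,dx=\Phi(0)-\sum_i\theta_i\Phi(x_i),\qquad\theta_i=-\frac{b(0)}{x_ib'(x_i)}.$$
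Let the contour approach the unit circle, where $|b|=1$. With $\rho$ the pseudohyperbolic distance of $\Omega$, the error is at most $|b(0)|=\prod_i\rho(t,t_i)$. Also, $|\theta_i|\le\prod_{i'\ne i}\rho(t_i,t_{i'})^{-1}$.

For the strip, the map is $z\mapsto\tanh\{(z-t)/2\}$. This gives (3) and $\rho(s,s')=\tanh(|s-s'|/2)$. For the neighborhood, the Schwarz-Pick lemma gives
$$|s-s'|/(R+2r)\le\rho(s,s')\le\tanh(|s-s'|/r),\qquad s,s'\in J.$$
The error bounds follow, since $\tanh(L/r)\le e^{-c\ell}$ for $L\le B/4$. Finally, order the $t_i$ increasingly. Then
$$\prod_{i'\ne i}|t_i-t_{i'}|\ge\Big(\frac{\kappa L}{4N}\Big)^{N-1}(i-1)!\,(N-i)!\ge\Big(\frac{\kappa L}{8e}\Big)^{N-1},$$
which bounds the weights. ∎

**Lemma 3 (Scores).** For suitable $C_0,r_0,\rho_0$, any $\varepsilon\le r_0/2$, and any positive integer $N_1\le K/2$,
$$\varepsilon_2:=\max_{j,z}|\hat a_j^\top z-a_j^\top z/\lambda_j|\le Cm\,(e^{-c\ell N_1}+e^{C\ell N_1}\varepsilon).$$

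*Proof.* Drop the index $j$, and write $a_l$ for the entries of $a$. Let $J$ be the convex hull of the values $a^\top z$; its length is at most $L$. The function $F$ is bounded on $\mathbb S$, and $F'\ge c$ on $J$. By the implicit function statement, $F^{-1}$ is holomorphic and bounded on the $4r_0$-neighborhood of $F(J)$, for a constant $r_0$.

The interval $\hat I$ contains $F(J)$, lies within $2r_0$ of it, and has length in $[2r_0,1+2r_0]$. Choose a constant $\rho_0>1$ so that the Bernstein ellipse of $\hat I$ with parameter $\rho_0$ lies within $r_0$ of $\hat I$. A holomorphic function bounded by $C$ in this ellipse has Chebyshev coefficients at most $2C\rho_0^{-i}$ (Trefethen, 2013, Theorem 8.1). For large $C_0$, the truncated series of $F^{-1}/\lambda$, together with $a/\lambda$, is thus feasible in (2) and has value at most $C\varepsilon$.

Let $Q$ be the optimal polynomial. The coefficient constraints bound $Q$ on the ellipse with parameter $\sqrt{\rho_0}$. Hence $Q$ is Lipschitz on $\hat I$, and $G=Q\circ F$ is bounded on a complex neighborhood of $J$ of constant radius. Moreover, $|G(a^\top z)-\hat a^\top z|\le C\varepsilon$ for all $z$.

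The function $G(s+a_l)-G(s)-\hat a_l$ is therefore $O(\varepsilon)$ at all $s=a^\top z$ with $z_l\le g-2$. By Lemma 2, its absolute value on $J\cap(J-a_l)$ is at most
$$\varepsilon'=C(e^{-c\ell N_1}+e^{C\ell N_1}\varepsilon).$$
For $k\ne l$, this interval contains $0$ and $a_k$. The identity
$$\int_0^{a_k}\{G(s+a_l)-G(s)\}\,ds=\int_0^{a_l}\{G(s+a_k)-G(s)\}\,ds$$
now yields $|\hat a_la_k-\hat a_ka_l|\le\varepsilon'(|a_k|+|a_l|)$. Multiply the differences by $s_k=\operatorname{sign}a_k$ and sum over $k$. Since $\sum_ks_k\hat a_k=\|a\|_1/\lambda$,
$$\|a\|_1\,|\hat a_l-a_l/\lambda|\le\varepsilon'(\|a\|_1+m|a_l|).$$
Summing over $l$ gives $\|\hat a-a/\lambda\|_1\le2m\varepsilon'$. ∎

*Error of the extrapolated moments.* Fix a step $(j,k)$ of Algorithm 2 with $|S|\le d+1$, and write $\lambda=\lambda_j$. Define
$$\phi_{y,z}(t)=\mathbb E\{I(Y_S=y)\,\sigma(\lambda t+\xi_j)\mid Z_k=z\}.$$
This function is holomorphic and bounded by one on $\mathbb S$, and $M(z,\gamma)=\sum_y\phi_{y,z}(-v_S^\top y-\gamma)$. By independence, the probability estimated in (4) equals $\phi_{y,z}(a_j^\top z^i/\lambda)$. Its estimate is therefore within $\varepsilon+\varepsilon_2$ of $\phi_{y,z}(t_i)$. All evaluation points are bounded by a constant. With $\nu=e^{C\ell N}(\varepsilon+\varepsilon_2)$, Lemma 2 gives
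$$|\widehat M-M|\le C(e^{-cN}+\nu). \tag{8}$$

In case (a), $Z_k$ acts only through $Y_k$ and changes its conditional success probability by at most $L/4$. Hence $|\phi_{y,z^+}-\phi_{y,z^-}|\le L$ on $\mathbb S$. Applying Lemma 2 to this difference gives
$$L^{-1}\big|(\widehat M-M)(z^+,0)-(\widehat M-M)(z^-,0)\big|\le C(e^{-cN}+\nu/L). \tag{9}$$

**Lemma 4 (One peeling step).** Let $E=\sum_{k<i<j}|u_{ij}-\lambda v_i|$. If the right sides of (8) and (9) are at most $\varepsilon_1$, then the minimizer of $\Delta$ satisfies
$$|u_{kj}-\lambda v_k|\le A_*(E+\varepsilon_1),\qquad A_*=e^{C\Lambda}.$$

*Proof.* For a trial value $v_k$, put $\delta=u_{kj}-\lambda v_k$, so that $|\delta|\le C$. Some grid point has $|\delta|\le\varepsilon_1$. It therefore suffices to show
$$e^{-C\Lambda}|\delta|-C(E+\varepsilon_1)\le\Delta(v_k)\le C(|\delta|+E+\varepsilon_1). \tag{10}$$
With $b=(w_{lj})_{l\in V_k}$, write
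$$\xi_j-\lambda v^\top Y=\zeta+\delta Y_k+b^\top Z_k+R,\qquad \zeta=h_j+\sum_{i<k}u_{ij}Y_i+\sum_{l\notin V_k\cup V_j}w_{lj}X_l .$$
Here $|R|\le E$, and $(\zeta,\xi_k)$ is independent of $(e_k,Z_k)$.

*Case (a).* Now $b=0$. Let $\pi^\pm=\sigma(a_k^\top z^\pm+\xi_k)$, and let $R_y$ be the value of $R$ when $Y_k$ is set to $y$. Then
$$M(z^+,0)-M(z^-,0)=\mathbb E\big[(\pi^+-\pi^-)\{\sigma(\zeta+\delta+R_1)-\sigma(\zeta+R_0)\}\big].$$
Since $0\le\pi^+-\pi^-\le L/4$, dropping $R_0$ and $R_1$ changes this by at most $LE$. The remaining integrand has the sign of $\delta$ and absolute value at most $L|\delta|$. Its absolute value is at least $cL|\delta|$ when $|h_k|,|h_j|\le B$, an event of probability at least $1/2$. Together with (9), this proves (10).

*Case (b).* Define
$$\Psi(s,\gamma)=\mathbb E\big[\sigma(-s-\xi_k)\,\sigma(\zeta-\gamma)+\sigma(s+\xi_k)\,\sigma(\zeta+\delta-\gamma)\big]-\tfrac12 .$$
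Then $|M(z,\gamma)-\frac12-\Psi(a_k^\top z,\lambda\gamma-b^\top z)|\le E$. For real $s$, the function $\Psi$ is strictly decreasing in $\gamma$. By Assumption 1(B), its root $\Gamma(s)$ is bounded by a constant, and $-\partial_\gamma\Psi\ge c$ for bounded $\gamma$, uniformly in $s$. For large $C_0$, it follows from (8) that
$$|\lambda\hat\gamma(z)-b^\top z-\Gamma(a_k^\top z)|\le C(E+\varepsilon_1).$$
The term $b^\top z$ does not affect (6). Put $w=w_{lk}$, where $l$ is the index fixed in (6). Then $\lambda\Delta(v_k)$ is within $C(E+\varepsilon_1)$ of
$$O=\operatorname*{osc}_{z:\,z_l\le g-2}\{\Gamma(a_k^\top z+w)-\Gamma(a_k^\top z)\}.$$

Let $\Gamma_0$ solve $\mathbb E\,\sigma(\zeta-\Gamma_0)=1/2$. By monotonicity, $\Gamma(s)$ lies between $\Gamma_0$ and $\Gamma_0+\delta$, so $O\le2|\delta|$. It remains to bound $O$ below when $\delta\ne0$.

By the implicit function statement, $\Gamma$ extends holomorphically to a strip of constant width. There $\Gamma'=-\partial_s\Psi/\partial_\gamma\Psi$, where
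$$\partial_s\Psi=\mathbb E\big[\sigma'(s+\xi_k)\{\sigma(\zeta+\delta-\gamma)-\sigma(\zeta-\gamma)\}\big].$$
Hence $|\Gamma'/\delta|\le C$ on the strip. On the real line, $\Gamma'/\delta$ is nonnegative and has integral at most one. By Assumption 1(B), it is at least a constant $c_1>0$ on $[-B,B]$.

The moving average
$$H(s)=\frac{\Gamma(s+w)-\Gamma(s)}{w\delta}$$
is therefore bounded on the strip, nonnegative on $\mathbb R$ with integral at most one, and at least $c_1$ on $[-L,L]$. So $H(t)\le c_1/2$ for some $t\in[0,2/c_1]$. Apply Lemma 2 to $H-H(s_1)$, using $N_0$ separated points $s_1,\dots,s_{N_0}$ of $\{a_k^\top z:z_l\le g-2\}$. This gives
$$c_1/2\le Ce^{-cN_0}+e^{C\ell N_0}\,O/|w\delta| .$$
Taking $N_0$ to be a large constant yields $O\ge e^{-C\ell}\omega|\delta|$. Since $L\ge\omega$, this is at least $e^{-C\Lambda}|\delta|$, which proves (10). ∎

*Completion of the proof.* Choose the tuning parameters in the following order.

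1. Set $\varepsilon_1=\kappa\beta/\{8(1+A_*)^{d+1}\}$. Then $\log(1/\varepsilon_1)\le C\Lambda$.
2. Set $N=\lceil C_1\Lambda\rceil$, with $C_1$ so large that $Ce^{-cN}\le\varepsilon_1/2$ in (8) and (9).
3. Choose $C_2$ so that $\varepsilon+\varepsilon_2\le e^{-C_2\ell\Lambda}$ implies both the hypothesis of Lemma 4 and $\varepsilon_2\le\kappa L/(8N)$. The latter makes Step 1 of Algorithm 2 feasible.
4. Set $N_1=\lceil C_3\Lambda\rceil$ and $\varepsilon=\omega e^{-C_4\ell\Lambda}$. Since $m\le e^\Lambda$, Lemma 3 gives the inequality in item 3 when $C_3$, and then $C_4$, are large. Large $C_4$ also ensures $2\varepsilon<\min(\tau,r_0)$.

The hypotheses of the theorem now imply (7) and $K\ge2\max(N,N_0,N_1)$.

Fix $j$ and use downward induction on $k$. Suppose that all earlier decisions are correct. A rejected non-parent adds nothing to $E$. By Lemma 4, a selected parent multiplies $E+\varepsilon_1$ by at most $1+A_*$. Hence $|S|\le d+1$ and $E+\varepsilon_1\le(1+A_*)^d\varepsilon_1$, and the new minimizer satisfies $|u_{kj}-\lambda v_k|\le\kappa\beta/8$.

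If $u_{kj}=0$, then $|v_k|\le\beta/4$ and $k$ is rejected. If $u_{kj}\ne0$, then $|v_k|>\beta/2$ and $v_k$ has the correct sign. This completes the induction, and the final total error is at most $\beta$.

The computation consists of frequency counts, $p$ linear programs, and at most $p^2$ grid searches. Their sizes are polynomial in $n$, $q$, $g^m$, and $1/\varepsilon$, hence in $n$ and $q$. ∎

### A.4 Proof of Theorem 3

In this subsection, constants depend only on $B$. Let $\mu=N(0,1)$, and write $\langle\phi,t\rangle=\int\phi(h)\,\sigma(t+h)\,d\mu(h)$.

**Lemma 5 (Separation).** Let $\mathcal T_0$ and $\mathcal T_1$ be sets of $N$ points in two fixed disjoint compact intervals. For every $\chi\in L^1(\mu)$, there is a function $\phi$ with $\int\phi\,d\mu=0$ and $\|\phi\|_\infty\le C^N\|\chi\|_1$ such that
$$\langle\phi,t\rangle=0\quad(t\in\mathcal T_0),\qquad\langle\phi,t\rangle=\langle\chi,t\rangle\quad(t\in\mathcal T_1).$$
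Here $C$ depends only on the two intervals.

*Proof.* Let $f=b+f_0+f_1$, where $b$ is constant and $f_i$ is a linear combination of the functions $\sigma(t+\cdot)$, $t\in\mathcal T_i$. In the variable $x=e^{-h}$, we have $\sigma(t+h)=e^t/(x+e^t)$. Thus
$$f=\frac{P(x)}{\prod_{t\in\mathcal T_0\cup\mathcal T_1}(x+e^t)},\qquad\deg P\le2N .$$
It follows that $\int_{1/e}^e|P|\,dx\le C^N\|f\|_1$. Expanding $P$ in the Legendre polynomials of this interval gives $|P|\le C^N\|f\|_1$ on any fixed compact subset of $\mathbb C$.

Choose a fixed circle in the open left half-plane that encloses the interval of poles for $\mathcal T_1$, excludes the interval of poles for $\mathcal T_0$, and meets neither. On this circle, $|f|\le C^N\|f\|_1$. For $x>0$, the residue theorem gives
$$f_1(x)=\frac1{2\pi\mathrm i}\oint\frac{f(z)}{x-z}\,dz,$$
so $\|f_1\|_\infty\le C^N\|f\|_1$. The functional $f\mapsto\int\chi f_1\,d\mu$ therefore has norm at most $C^N\|\chi\|_1$. By the Hahn-Banach theorem, it extends to $L^1(\mu)$ with the same norm. The function representing this extension is the required $\phi$. ∎

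*Construction.* Put $u=3B/4$, $\sigma_1=\sigma$, $\sigma_0=1-\sigma$, and $F_y(t)=\int\sigma_y(t+h)\,d\mu(h)$. Let $\mathcal T_2$ and $\mathcal T_3$ be sets of $N$ points in $[-L,L]$. The interval $[-B/4,B/4]$ is disjoint from its translate by $u$.

The *triangle* model has $u_{12}=u_{23}=u$, $u_{13}=\beta$, and $h\sim\mu^{\otimes3}$. The *chain* model has $u_{12}=u_{23}=u$ and $u_{13}=0$. Its confounders have density
$$1+\phi_0(h_2)\psi_0(h_3)+\phi_1(h_2)\psi_1(h_3) \tag{11}$$
with respect to $\mu^{\otimes3}$. The four functions have mean zero and satisfy, for $y,y'\in\{0,1\}$,
$$\int\phi_y(h)\,\sigma_y(t+uy'+h)\,d\mu(h)=y'F_y(t+u)\qquad(t\in\mathcal T_2),$$
$$\langle\psi_y,t+uy'\rangle=I(y=y')\{F_1(t+uy+\beta)-F_1(t+uy)\}\qquad(t\in\mathcal T_3).$$

Lemma 5 with $\chi=1$ gives $\phi_1$. After the reflection $h\mapsto-h$, it also gives $\phi_0$. With $\chi(h)=e^{\beta h-\beta^2/2}-1$, for which $\|\chi\|_1\le\beta$, it gives $\psi_0$ and $\psi_1$. Thus (11) differs from one by at most $2C^{2N}\beta$. Take $N=\lfloor c\log(1/\beta)\rfloor$, with $c$ and $\beta_0$ so small that $N\ge1$ and this bound is at most $\sqrt\beta\le1/2$. Then (11) is a probability density with standard normal margins.

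Let the scores be $(t_1,t_2,t_3)$ with $t_2\in\mathcal T_2$ and $t_3\in\mathcal T_3$. Since each $\psi_y$ has mean zero, the two models give the same law to $(Y_1,Y_2)$. Under the chain, the probability of $(y_1,y_2,1)$ is
$$F_{y_1}(t_1)\,F_{y_2}(t_2+uy_1)\Big[F_1(t_3+uy_2)+y_1\{F_1(t_3+uy_2+\beta)-F_1(t_3+uy_2)\}\Big].$$
The bracket equals $F_1(t_3+uy_2+\beta y_1)$, so this is also the probability under the triangle. Hence the two conditional laws agree at these scores.

*Proof of (a).* Label the two variables with few levels as $2$ and $3$. Choose $\mathcal T_2$ and $\mathcal T_3$ to contain their levels. Leave all variables outside the triple isolated, with independent standard normal confounders. The construction gives the claim.

*Proof of (b).* Take any $N$-point set $\mathcal T_2=\mathcal T_3$ in $[-L,L]$. Let $\epsilon$ be the largest difference between corresponding cell probabilities of the two models, over all scores in $[-L,L]^3$. With $\ell=\log(B/L)$, we claim that
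$$\epsilon\le C\exp\{-c\,\ell\log(1/\beta)\}. \tag{12}$$
Comparing both models with the unconfounded chain gives $\epsilon\le2\sqrt\beta$. This proves (12) when $L>1/(9B)$, because $\ell$ is then bounded.

Suppose that $L\le1/(9B)$. For fixed $t_1$ and $y$, the difference $f(t_2,t_3)$ of the cell probabilities is holomorphic and bounded by $2$ on $\mathbb S^2$. It vanishes on $\mathcal T_2\times\mathcal T_3$. Let $R_i$ be the remainder operator of Lagrange interpolation at $\mathcal T_i$ in the variable $t_i$. Then $(1-R_2)(1-R_3)f=0$, that is,
$$f=R_2f+R_3f-R_2R_3f .$$
For a function $\phi$ holomorphic on $\mathbb S$, Hermite's formula states that
$$R_i\phi(t)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{\phi(z)}{z-t}\prod_{s\in\mathcal T_i}\frac{t-s}{z-s}\,dz .$$
So $|R_i\phi|\le2(3L)^N\sup_{\mathbb S}|\phi|$ on $[-L,L]$. Therefore $\epsilon\le C(3L)^N\le Ce^{-\ell N/2}$, which proves (12).

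All cell probabilities are bounded below by a constant. The Kullback-Leibler divergence between the two conditional laws is thus at most $C\epsilon^2$.

Form $M=\lfloor p/3\rfloor\ge2$ disjoint triples with independent confounder vectors, and leave any remaining variables isolated. Under $P_0$, all triples are chains. Under $P_i$, only triple $i$ is a triangle. The graphs are distinct, and the triples are independent given $X$. Hence $\mathrm{KL}(P_i^{\otimes n},P_0^{\otimes n})\le Cn\epsilon^2$.

If these divergences are at most $(\log M)/200$, then every test among $P_0,\dots,P_M$ errs with probability at least $1/2$ under one of them (Tsybakov, 2009, Theorem 2.5). By (12), this holds for the stated $n$ after decreasing $c$ and $\beta_0$. ∎

### A.5 Proof of Proposition 2

Put $m'=\lceil(1-\vartheta)m\rceil$ and $\delta=b\sqrt{m'}\,g^{-m'}$. Let $z$ and $z'$ be independent and uniform on $\{0,\dots,g-1\}^{m'}$, and use only the first $m'$ effects. If $z$ and $z'$ differ in $s\ge1$ coordinates, then $a^\top(z-z')$ has a log-concave density with variance at least $sb^2/12$. This density is at most $C/(b\sqrt s)$. Averaging over the binomial variable $s$ gives
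$$\mathbb P\{|a^\top(z-z')|\le\delta\}\le g^{-m'}+C\delta/(b\sqrt{m'})\le Cg^{-m'}.$$
By Markov's inequality, with probability at least $1-\alpha$, the conditional probability given $a$ is at most $Cg^{-m'}/\alpha$. Fix such an $a$.

By Chebyshev's inequality, an interval of length $Cb\sqrt{m'}$ carries half the mass of $a^\top z$. Divide it into cells of length $\delta$. The squared cell masses sum to at most $Cg^{-m'}/\alpha$. By the Cauchy-Schwarz inequality, at least $c\alpha g^{m'}$ cells are occupied. Hence some subinterval of length $b/2$ contains at least $c\alpha b/\delta$ levels at mutual distance at least $\delta$.

Translate these levels by the successive partial sums of the other $m-m'$ effects. For large $m$, there are at least $\vartheta m/2$ translates, and they are at least $b/2\ge\delta$ apart. This gives $K\ge c\alpha\vartheta mb/\delta$ separated levels. Thus $\delta\ge c\alpha\vartheta L/K$, and $K\ge g^{(1-\vartheta)m}$ for large $m$. ∎

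## References

Chen, L., Li, C., Shen, X., and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. *Journal of the American Statistical Association*, 119. arXiv:2309.09420.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica*, 81, 535–580.

Chernozhukov, V., Fernández-Val, I., Han, S., and Wüthrich, K. (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

Chesher, A. (2010). Instrumental variable models for discrete outcomes. *Econometrica*, 78, 575–601.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *The Annals of Statistics*, 46, 2623–2656.

Guo, Z., Zheng, M., and Bühlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

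Han, S. and Vytlacil, E. J. (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Econometrics*, 199, 63–73.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97, 145–177.

Li, C., Shen, X., and Pan, W. (2023). Inference for a large directed acyclic graph with unspecified interventions. *Journal of Machine Learning Research*, 24(73), 1–48.

Magnac, T. and Maurin, E. (2008). Partial identification in monotone binary models: discrete regressors and interval data. *Review of Economic Studies*, 75, 835–864.

Mullahy, J. (1997). Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. *Review of Economics and Statistics*, 79, 586–593.

Osipenko, K. Yu. (1972). Optimal interpolation of analytic functions. *Mathematical Notes*, 12, 712–719.

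Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, 23, 2379–2412.

Shaikh, A. M. and Vytlacil, E. J. (2011). Partial identification in triangular systems of equations with binary dependent variables. *Econometrica*, 79, 949–955.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vytlacil, E. and Yildiz, N. (2007). Dummy endogenous variables in weakly separable models. *Econometrica*, 75, 757–779.

Wang, M., Shen, X., and Pan, W. (2023). Causal discovery with generalized linear models through peeling algorithms. arXiv:2310.16698.

Zou, J., Li, W., and Lin, W. (2025). Semiparametric causal discovery and inference with invalid instruments. arXiv:2504.12085.

Zou, J., Li, W., and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.
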